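# Network Estimation by Layered Mixing: Optimal Rates for Non-negative Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge probabilities of a network can be estimated under many competing models, and mixing the fitted models on held-out node pairs avoids committing to one of them. Li and Le proposed non-negative least squares for this task. Their main bound requires positively aligned candidates and grows with the candidates' largest entries. We determine how closely the best non-negative combination can be approached. A new polynomial-time estimator satisfies an oracle inequality for the squared error, with leading constant one, for arbitrary non-negative candidates. It needs no alignment condition, is unaffected by large entries, and adapts to the unknown network density. A matching lower bound gives the exact dependence on the number of candidates, their alignment and the density. This lower bound also shows that no estimator can attain the logarithmic remainder stated by Li and Le in general. Our estimator attains that remainder, in a stronger form, whenever the oracle uses a bounded number of candidates.

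## 1 Introduction

Many tasks in network analysis begin with an estimate of the matrix of edge probabilities. Block models, latent space models and graphon methods each supply one, and an observed network seldom reveals which to trust. Li and Le (2021) therefore proposed to mix them. Following the edge cross-validation scheme of Li, Levina and Zhu (2020), they fit $m$ candidates on part of the node pairs and choose weights on the rest. Their main result, Theorem 2, states that non-negative linear (NNL) mixing matches the best non-negative combination up to a remainder logarithmic in $m$. Our comments on that paper refer to its arXiv version of June 2021. More recently, Zhang et al. (to appear) proved asymptotic optimality for averages of latent space models.

Optimal aggregation is well understood under Gaussian and sub-Gaussian noise (Tsybakov, 2003; Rigollet and Tsybakov, 2011; Bellec, 2018, 2019), and Slawski and Hein (2013) studied the sign constraint in that setting. These results lose much of their force in sparse networks. An edge of small probability $\rho$ has variance about $\rho$, but its sub-Gaussian variance proxy is of order $1/\log(1/\rho)$. Likewise, the Bernoulli oracle inequality of Dalalyan (2022) has a remainder that does not shrink with $\rho$.

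Density estimation is a closer analogue. There, Rigollet and Tsybakov (2007) obtain a remainder linear in $m$, in expectation. The sharp bounds of Bellec (2017, 2019) for selection and convex aggregation involve the sup-norm of the candidates. Birgé (2014) allows general models and an unknown sup-norm, but his procedure is not constructive and its leading constant exceeds one.

This paper obtains the Gaussian rates, with $\rho$ in place of the noise variance, without these restrictions. We first minimize a loss that limits the influence of any one edge. Because the candidates are non-negative, this loss need only be clipped from above, so it remains convex. We then combine the resulting fits separately on each dyadic range of probability values, which removes the need to know $\rho$. We also prove that the resulting rate is optimal, that Theorem 2 of Li and Le is false as stated, and that NNL mixing can miss the optimal rate by a power of the network size.

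Section 2 presents the method and its upper and lower bounds. Section 3 works out two examples, and Section 4 discusses open questions. Proofs are in the appendix.

## 2 The layered mixing method and its properties

**Notations.** For vectors, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_0$ counts nonzero entries, and $\mathbf 1$ is the all-ones vector. Scalar functions, products and inequalities act entrywise. We write $\wedge$ and $\vee$ for minimum and maximum, and $s_+=s\vee0$. The symbols $C$ and $c_0$ denote positive absolute constants that may vary between occurrences. The relations $\lesssim$ and $\approx$ hide constant factors.

Let $A$ be the adjacency matrix of an inhomogeneous Erdős–Rényi network on $n$ nodes, with $P=\mathbb EA$. Hold out a set $\Omega$ of $N\ge2$ unordered node pairs, chosen independently of $A$. The candidates $\hat P^{(1)},\dots,\hat P^{(m)}$ have non-negative entries and are computed from $A(\Omega^c)$. As in Li and Le (2021), we condition on $\Omega$ and $A(\Omega^c)$ and measure errors on $\Omega$.

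List the held-out entries of $A$ and $P$ as vectors $Y,\mu\in\mathbb R^N$, so that the $Y_i$ are independent Bernoulli variables with means $\mu_i$. Let $\rho\in(0,1]$ be any upper bound on $\|\mu\|_\infty$. Our estimator does not use $\rho$. Fix a failure probability $\alpha\in(0,1)$ and put
$$t=3\log(3mN)+\log(1/\alpha),\qquad \ell_y(f)=\|f\|^2-2\langle y,f\rangle .$$
Thus $\ell_\mu(f)=\|f-\mu\|^2-\|\mu\|^2$.

Let $x_r$ be the held-out part of $\hat P^{(r)}$ scaled to unit norm, discarding zero candidates. Define
$$X=(x_1,\dots,x_m),\quad \mathcal C=\{X\pi:\pi\ge0\},\quad \mu^*=\Pi_{\mathcal C}\mu,\quad \delta=\min_{r,s}\langle x_r,x_s\rangle,\quad b_\infty=\max_r\|x_r\|_\infty,$$
where $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. The NNL estimator is $\Pi_{\mathcal C}Y$. Theorem 2 of Li and Le asserts that, if $\delta>0$, then with high probability
$$\|\Pi_{\mathcal C}Y-\mu\|\le\|\mu^*-\mu\|+C\delta^{-1/2}\Big(b_\infty\log(n+m)+\sqrt{\rho\log(n+m)}\Big).\tag{1}$$
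Its proof relies on $\|\Pi_{\mathcal C}Y-\Pi_{\mathcal C}\mu\|\le\|\Pi_{\mathcal C}(Y-\mu)\|$. This inequality fails already when $\mathcal C$ is a half-line, $\mu>0$ and $Y=0$.

### 2.1 Mixing by layers and estimation adaptivity

We begin with a rule for combining vectors $g_1,\dots,g_M$ that carry costs $L_1,\dots,L_M\ge0$. Append $g_0=0$ with cost $L_0=0$. Let
$$\mathcal T=\{1,2^{-1},\dots,2^{-J}\},\qquad J=\lceil\log_2N\rceil,\qquad [g]_\tau=(g\vee\tau)\wedge2\tau .$$
For each $\tau\in\mathcal T$, write $u_a=[g_a]_\tau$ and choose $a,b\in\{0,\dots,M\}$, possibly equal, to minimize
$$Q(a,b)=\ell_Y(u_a)+\ell_Y(u_b)-\frac{\langle Y,(u_a-u_b)^2\rangle}{16\tau}+65\tau(L_a+L_b).$$
Take the quadratic mean of the chosen pair in each layer, and add the layers:
$$v_\tau=\sqrt{(u_a^2+u_b^2)/2},\qquad \hat\mu=\sum_{\tau\in\mathcal T}(v_\tau-\tau\mathbf 1).\tag{2}$$

The criterion is a two-point form of $Q$-aggregation (Dai, Rigollet and Zhang, 2012), related to the star and midpoint estimators (Audibert, 2007; Kanade, Rebeschini and Vaškevičius, 2024). Decomposing a loss over thresholds goes back to Schervish (1989), and Langford and Zadrozny (2005) also recombine separate fits across thresholds.

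**Proposition 1 (Layered mixing of a list).** Let $\mathcal G\subset\mathbb R^N$ be a fixed countable set with fixed positive weights $q(g)$ of total mass $\varepsilon\le1$. With probability at least $1-6N\varepsilon$, the following holds simultaneously for all finite lists with $g_a\in\mathcal G$ and $L_a\ge\log(1/q(g_a))$ for $1\le a\le M$:
$$\|\hat\mu-\mu\|^2\le\min_{0\le c\le M}\big\{\|g_c-\mu\|^2+258\rho L_c\big\}+2\rho .$$

The reason $\rho$ need not be known is that layer $\tau$ loses $O(\tau L_c)$ against $g_c$, whatever $\mu$ is. Below $\rho$ these losses form a geometric series. Above $\rho$ the best comparator is $g_0$, which is free.

Applied to the $m$ original candidates with costs $t$, the proposition matches the best of them up to $260\rho t$ in squared error. If that candidate has error $e_*$ in norm, the excess in norm is at most $C\min\{\rho t/e_*,\sqrt{\rho t}\}$. Theorem 1 of Li and Le gives $C(\sqrt{\rho t}+\min\{t/e_*,\sqrt t\})$ for exponential weights when $t\approx\log n$.

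### 2.2 Beyond adaptivity: The non-negative oracle

To compete with all of $\mathcal C$, we build a short list that contains an accurate vector of low cost. For $\tau\in\mathcal T$, define $\phi$ by $\phi(0)=0$ and $\phi'(s)=1\wedge\{(3\tau-s)_+/(2\tau)\}$. This function is concave, equals $s$ for $s\le\tau$, and never exceeds $2\tau$. The clipped loss at level $\tau$ is
$$H_y(f)=\|f\|^2-\tfrac12\|(f-\tau\mathbf 1)_+\|^2-2\langle y,\phi(f)\rangle .$$
It is strongly convex for $y\ge0$. For every $\tau\in\mathcal T$ we generate two kinds of fits.

**Swap fits.** Take every $k\in\{1,\dots,m\}$, every scale $D\in\{j/\sqrt N:j=0,\dots,mN\}$, and every ball $S=\{r:\|x_r-x_s\|\le\|x_{s'}-x_s\|\}$ with $1\le s,s'\le m$. Start from any $r_1,\dots,r_k\in S$, allowing repetitions, and set
$$F=\frac Dk\sum_{j=1}^kx_{r_j}.$$
Replace one $r_j$ by another member of $S$ for as long as some replacement lowers $H_Y(F)$ by more than $\tau/k$. Add the final $F\wedge\tau$ to the list with cost
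$$L=\log\binom{m+k-1}{k}+t.\tag{3}$$

**Lattice fits.** Draw once a vector $B$ of $N$ independent fair bits, and put $Y^{(1)}=2BY$ and $Y^{(2)}=2(\mathbf 1-B)Y$. Fix an integer $s_0\ge1$. Take every nonempty index set $S$ with $|S|\le s_0$ or $|S|=m$. Let $\mathcal C_S$ and $V_S$ be the cone and the subspace generated by $\{x_r:r\in S\}$, and let $d_S=\dim V_S$. For $j=1,2$, let $\hat f^{(j)}$ minimize $H_{Y^{(j)}}$ over $\mathcal C_S$.

In the coordinates of a fixed orthonormal basis of $V_S$, form the roundings
$$F_\theta=\sqrt\tau\,\big\lfloor\hat f^{(1)}/\sqrt\tau+\theta\mathbf 1\big\rfloor,\qquad 0\le\theta<1.$$
There are at most $d_S+1$ distinct ones. For each such $F$, add $F\wedge\tau$ to the list with cost
$$L=\frac{\|F-\hat f^{(2)}\|^2}{\tau}+d_S\log3+2\log\binom m{|S|}+2t.\tag{4}$$

The *layered mixing estimator* $\hat\mu$ is (2) applied to this list. Several of its ingredients are classical. Equal-weight averages are Maurey's device (Pisier, 1981), and the swap analysis borrows from local search for submodular functions (Nemhauser, Wolsey and Fisher, 1978). Limiting the influence of observations follows Catoni (2012). Cost (4) lets one half of the data supply a prior, as in Ambroladze, Parrado-Hernández and Shawe-Taylor (2006).

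The remainder involves the convex aggregation rate of Tsybakov (2003), which we write as
$$\psi_m(\xi)=(\xi\wedge m)\sqrt{\log\frac{em}{\xi\wedge m}},\qquad\psi_m(0)=0.$$
For nonzero $\pi\ge0$, let $\delta_\pi=\min\{\langle x_r,x_s\rangle:\pi_r\pi_s>0\}$ and
$$\Gamma(\pi)=\min\Bigg\{\psi_m\Bigg(\|\pi\|_1\sqrt{\frac{1-\delta_\pi}{\rho}}\Bigg),\ \operatorname{rank}(X),\ \|\pi\|_0\log\frac{em}{\|\pi\|_0}\Bigg\}.$$
The third entry is included only when $\|\pi\|_0\le s_0$. Set $\Gamma(0)=0$.

**Theorem 1 (Layered mixing estimator, arbitrary non-negative candidates).** For every $P$ and every set of non-negative candidates, with probability at least $1-\alpha$,
$$\|\hat\mu-\mu\|^2\le\inf_{\pi\ge0}\Big\{\|X\pi-\mu\|^2+C\rho\,\Gamma(\pi)\Big\}+C\rho t.\tag{5}$$

The bound does not contain $b_\infty$ and allows $\delta=0$. Alignment enters only through the candidates that $\pi$ uses, so poorly aligned extra candidates matter only through their number. Suppose that $\mu^*$ uses at most $s_0$ candidates, with $s_0$ fixed, and take $\alpha=1/n$. Then the remainder in (5) is $O(\rho\log(n+m))$. This gives $\hat\mu$ the bound in (1) with both $\delta^{-1/2}$ and the $b_\infty$ term deleted.

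Theorem 1 also improves Theorem 3 of Li and Le, which assumes a self-regularizing constant $\kappa\in(0,1]$. With $\mu^*=X\pi^*$ and $\zeta=(b_\infty+\sqrt\rho)\log(n+m)$, the square of their remainder has order $\kappa^{-1}(\zeta\|\pi^*\|_1+\zeta^2)$. Ours is at most of order $\min\{\|\pi^*\|_1\sqrt{\rho\log(em)},\rho m\}+\rho t$.

The next corollary expresses (5) in terms of $\delta$. For $E>0$ define
$$\Upsilon(m,\delta,E)=\min\Bigg\{\psi_m\Bigg(\sqrt{\frac{(1-\delta)E}{\delta}}\Bigg),\ (1-\delta)E\Bigg\},$$
where the first entry equals $m$ if $\delta=0$.

**Corollary 1 (Comparison with the non-negative oracle).** If $\|\mu^*\|^2\le\rho E$, then with probability at least $1-\alpha$,
$$\|\hat\mu-\mu\|^2\le\|\mu^*-\mu\|^2+C\rho\{\Upsilon(m,\delta,E)+t\}.$$

Since $\|\mu^*\|^2\le\|\mu\|^2\le\rho\|\mu\|_1$, one may take $E$ to be the expected number of held-out edges.

### 2.3 Optimality

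**Theorem 2 (Lower bound for all estimators).** Let $m\ge2$, $0<\delta<1$, $0<\rho\le1$ and $2\rho\le E\le\rho N$.

(a) There are non-negative unit vectors $x_1,\dots,x_m$, with all inner products at least $\delta$, that have the following property. For every possibly randomized estimator $\tilde\mu$, some $\mu\in\mathcal C$ with $\|\mu\|_\infty\le\rho$ and $\|\mu\|^2\le\rho E$ satisfies
$$\mathbb P\big(\|\tilde\mu-\mu\|^2\ge c_0\rho\,\Upsilon(m,\delta,E)\big)\ge1/14.$$
If $E=\rho N$, these candidates have $b_\infty\le3\sqrt{m/N}$.

(b) If $\alpha\le1/16$ and $E\ge2\log(1/\alpha)$, the same statement holds with threshold $c_0\rho\log(1/\alpha)$ and probability $2\alpha$.

Take $\alpha=1/n$, let $m$ be at most polynomial in $n$, and let $E\ge2\log n$. Corollary 1 and Theorem 2 then show that the minimax remainder has order
$$\rho\{\Upsilon(m,\delta,E)+\log n\},$$
uniformly in $\delta$, $\rho$ and $E$. A single estimator attains it for all of these values.

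### 2.4 Computation and other practical considerations

During a swap search, $H_Y(F)$ stays in $[-4\tau N,D^2]$, so the search ends after at most $k(D^2/\tau+4N)$ replacements. Each $\hat f^{(j)}$ minimizes a convex piecewise quadratic function of the entries over a polyhedral cone, which is a convex quadratic program. For fixed $s_0$, the method therefore uses polynomially many arithmetic operations and quadratic programs. The choice $s_0=1$ suffices for Corollary 1.

To estimate all of $P$, partition the node pairs into a fixed number of folds. Apply the method to each fold with candidates trained on the others, and add the bounds.

## 3 Examples

Both examples take $N\approx n^2$, $\rho=d/n$ and $\alpha=1/n$, so that $d$ is the order of the degrees.

**Example 1 (No estimator satisfies (1)).** Let $d\ge1$, $\delta=1/2$, $E=\rho N$ and $m=\lfloor\sqrt E\rfloor$. The candidates of Theorem 2(a) have $b_\infty^2\le9m/N\le9\rho/m$. Since $\mu\in\mathcal C$, bound (1) would give squared error $O(\rho\log n)$ with probability tending to one. Theorem 2 forces squared error of order $\rho\sqrt{nd}$ with probability at least $1/14$.

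**Example 2 (NNL mixing is not optimal).** Let $\mu=\rho\mathbf 1$, with $\rho\le1/2$ and $d\to\infty$. Take candidates proportional to $\mathbf 1$ and to $N^{-1/2}\mathbf 1+\mathbf e_i$ for $1\le i\le\sqrt N/4$, where $\mathbf e_i$ is a coordinate vector. Then $\delta\ge1/2$.

Let $K$ be the number of edges among these special coordinates, and let $\beta$ be the mean of $Y$ over the other $N-K$ coordinates. By Chebyshev's inequality, with probability tending to one,
$$\rho\sqrt N/8\le K\le\rho\sqrt N/2\le\beta\sqrt N .$$
On this event, the vector $f$ equal to $1$ at those $K$ edges and to $\beta$ elsewhere belongs to $\mathcal C$. The residual $Y-f$ is orthogonal to $f$ and has non-positive inner product with every candidate, so $f=\Pi_{\mathcal C}Y$.

The squared error of NNL mixing is thus at least $K/4\gtrsim d$. This exceeds the minimax remainder by a factor of order at least $\sqrt{n/(d\log n)}$. By Theorem 1, the squared error of $\hat\mu$ is $O(d\log n/n)$.

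## 4 Discussion

We have found the optimal remainder for non-negative mixing in sparse networks and an adaptive polynomial-time estimator that attains it. Alignment does help, as Li and Le argued geometrically, and Corollary 1 and Theorem 2 quantify its effect exactly.

The results are theoretical. We have not optimized the constants or the grids, and we report no numerical experiments. The estimator is also nonlinear in the candidates and need not lie in $\mathcal C$. It remains open whether a polynomial-time estimator with values in $\mathcal C$ can satisfy (5). Another question is whether $\rho$ can be replaced by an average density in networks with hubs.

## Appendix A. Layered mixing

We use two standard exponential bounds.

**Lemma 1.** Fix $h\in\mathbb R^N$, $\lambda>0$ and $z\ge0$, with $h\ge-\lambda/2$. Each of the following holds with probability at least $1-e^{-z}$:
$$\text{(a)}\quad\langle Y-\mu,h\rangle\le\frac{\langle Y,h^2\rangle}\lambda+\lambda z,\qquad\qquad\text{(b)}\quad\langle\mu-Y,h\rangle\le\frac{\langle\mu,h^2\rangle}\lambda+\lambda z.$$

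*Proof.* For $s\ge-1/2$ we have $e^{s-s^2}\le1+s$ and $e^{-s}\le1-s+s^2$. With $w=h/\lambda$, independence gives
$$\mathbb Ee^{\langle Y,w-w^2\rangle}\le e^{\langle\mu,w\rangle},\qquad\mathbb Ee^{-\langle Y,w\rangle}\le e^{\langle\mu,w^2-w\rangle}.$$
Markov's inequality yields both claims. ∎

*Proof of Proposition 1.* In layer $\tau$, set
$$W_{ab}=\langle Y,(u_a-u_b)^2\rangle/\tau,\qquad\overline W_{ab}=\langle\mu,(u_a-u_b)^2\rangle/\tau.$$
Note that $|u_a-u_b|\le\tau$. Apply Lemma 1(a) with $(h,\lambda)=(u_a-u_b,32\tau)$ and with $(h,\lambda)=((u_a-u_b)^2/\tau,2\tau)$. Do this for every ordered pair from $\mathcal G$, augmented by $g_0$ with weight one, taking $e^{-z}$ to be the product of the two weights. For any admissible list we obtain
$$2\langle Y-\mu,u_a-u_b\rangle\le\frac{W_{ab}}{16}+64\tau(L_a+L_b),\qquad W_{ab}\le2\overline W_{ab}+4\tau(L_a+L_b).\tag{6}$$
The pair $(g_0,g_0)$ is trivial, and the other products of weights sum to at most $3\varepsilon$. Since $|\mathcal T|\le N$, (6) holds for all pairs and layers with probability at least $1-6N\varepsilon$. We work on this event.

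Let $(a,b)$ be the chosen pair and let $c$ be arbitrary. Adding $Q(a,b)\le Q(c,b)$ and $Q(a,b)\le Q(a,c)$ gives
$$\ell_Y(u_a)+\ell_Y(u_b)-2\ell_Y(u_c)\le\frac{2W_{ab}-W_{ac}-W_{bc}}{16}+65\tau(2L_c-L_a-L_b).$$
Use the first part of (6) for $(a,c)$ and $(b,c)$, and then the second part:
$$\ell_\mu(u_a)+\ell_\mu(u_b)-2\ell_\mu(u_c)\le\frac{W_{ab}}8-\tau(L_a+L_b)+258\tau L_c\le\frac{\overline W_{ab}}4+258\tau L_c.$$
Put $\bar u=(u_a+u_b)/2$. Since $v_\tau^2-\bar u^2=(u_a-u_b)^2/4$ and $v_\tau+\bar u\le4\tau$, we have $v_\tau-\bar u\ge(u_a-u_b)^2/(16\tau)$. Hence
$$2\ell_\mu(v_\tau)=\ell_\mu(u_a)+\ell_\mu(u_b)-4\langle\mu,v_\tau-\bar u\rangle\le\ell_\mu(u_a)+\ell_\mu(u_b)-\overline W_{ab}/4.$$
Therefore, for every $c$ and $\tau$,
$$\ell_\mu(v_\tau)\le\ell_\mu([g_c]_\tau)+129\tau L_c.\tag{7}$$

We now add the layers. The vectors $p_\tau=v_\tau-\tau\mathbf 1$ have entries in $[0,\tau]$, so $\sum_{\tau'<\tau}p_{\tau'}\le\tau$. Expanding the square gives $\hat\mu^2\le\sum_\tau(p_\tau^2+2\tau p_\tau)$, and thus
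$$\ell_\mu(\hat\mu)\le\sum_\tau\{\ell_\mu(v_\tau)-\ell_\mu(\tau\mathbf 1)\}.$$
Let $\bar\rho$ be the smallest integer power of two that is at least $\rho$, and put $\bar g=(g_c)_+\wedge\bar\rho$. Then $\ell_\mu(\bar g)\le\ell_\mu(g_c)$. Also, $[\bar g]_\tau$ equals $[g_c]_\tau$ for $\tau<\rho$ and $[g_0]_\tau$ for $\tau\ge\rho$. Apply (7) with $c$ in the first case and with $0$ in the second. Since $\sum_{\tau<\rho}\tau\le2\rho$,
$$\ell_\mu(\hat\mu)\le\sum_\tau\{\ell_\mu([\bar g]_\tau)-\ell_\mu(\tau\mathbf 1)\}+258\rho L_c.$$
The sum telescopes entrywise to $\ell_\mu(\bar g)-\ell_\mu(\bar g\wedge2^{-J})$. Finally, $-\ell_\mu(\bar g\wedge2^{-J})\le2\rho N2^{-J}\le2\rho$. ∎

## Appendix B. Non-negative aggregation

Suppose $\tau\ge\rho$. Each coordinate term of $H_\mu$ is continuously differentiable, with second derivative in $[1,2]$ away from $\tau$ and $3\tau$. It agrees with the corresponding term of $\ell_\mu$ up to $\tau$ and increases after $\tau$. Consequently, for all $f,g\in\mathbb R^N$,
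$$\tfrac12\|g-f\|^2\le H_\mu(g)-H_\mu(f)-\langle\nabla H_\mu(f),g-f\rangle\le\|g-f\|^2,\tag{8}$$
$$\ell_\mu(f\wedge\tau)\le H_\mu(f)\le\ell_\mu(f).\tag{9}$$

**Lemma 2 (Swap fits).** Fix $\tau\ge\rho$, $k$, $D$, a ball $S$, and a probability vector $w$ supported on $S$. Put $f=DXw$ and $\Delta=D\max_{r,s\in S}\|x_r-x_s\|$. With probability at least $1-e^{-t}$, the swap fit $g$ and its cost $L$ satisfy
$$\ell_\mu(g)\le\ell_\mu(f)+2\Delta^2/k+17\tau L.$$

*Proof.* For any multiset $\{r_1,\dots,r_k\}$ from $S$, with associated vector $F$, define
$$F^{jr}=F+\frac Dk(x_r-x_{r_j}),\qquad h=\sum_{j,r}w_r\{\phi(F^{jr})-\phi(F)\},\qquad\omega=\frac1{4\tau}\sum_{j,r}w_r(F^{jr}-F)^2.$$
Then $\sum_{j,r}w_r(F^{jr}-F)=f-F$ and $4\tau\|\omega\|_1\le\Delta^2/k$.

We first show that $h\ge-2\tau$, however large the entries of the candidates are. If $F_i=0$, then $h_i\ge0$. Otherwise put $\theta_j=D(x_{r_j})_i/(kF_i)$. These numbers are non-negative and sum to one. Since $x_r\ge0$, and $\phi$ is non-decreasing and concave with $\phi(0)=0$,
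$$\phi(F_i^{jr})\ge\phi((1-\theta_j)F_i)\ge(1-\theta_j)\phi(F_i).$$
Summing gives $h_i\ge-\phi(F_i)\ge-2\tau$.

Next, $\phi'$ takes values in $[0,1]$, is non-increasing, and is $(2\tau)^{-1}$-Lipschitz. Thus
$$\phi'(F)(f-F)-\omega\le h\le\phi'(F)(f-F).$$
Together with $h\ge-2\tau$, this yields $|h|\le|f-F|+(\omega\wedge2\tau)$. Since $(\omega\wedge2\tau)^2\le2\tau\omega$,
$$\|h\|^2\le2\|f-F\|^2+\Delta^2/k.$$

The vector $h$ depends only on the multiset, and there are at most $\binom{m+k-1}k$ multisets. Apply Lemma 1(b) with $\lambda=8\tau$ and $z=L$. With probability at least $1-e^{-t}$, for all multisets,
$$2\langle\mu-Y,h\rangle\le\tfrac14\|h\|^2+16\tau L\le\tfrac12\|f-F\|^2+\frac{\Delta^2}{4k}+16\tau L.\tag{10}$$
For the final multiset, the stopping rule and the two sides of (8) give
$$\begin{aligned}
-\tau&\le\sum_{j,r}w_r\{H_Y(F^{jr})-H_Y(F)\}\\
&\le\langle\nabla H_\mu(F),f-F\rangle+\Delta^2/k+2\langle\mu-Y,h\rangle\\
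&\le H_\mu(f)-H_\mu(F)-\tfrac12\|f-F\|^2+\Delta^2/k+2\langle\mu-Y,h\rangle .
\end{aligned}$$
Insert (10), then use (9) and $L\ge1$. ∎

The next proof uses two published results.

- *Contraction* (Boucheron, Lugosi and Massart, 2013, Theorem 11.6). For independent random signs $\sigma_i$, a bounded set of vectors $u$, and 1-Lipschitz functions $\varphi_i$ vanishing at zero, $\mathbb E\sup_u\sum_i\sigma_i\varphi_i(u_i)\le\mathbb E\sup_u\sum_i\sigma_iu_i$.
- *Talagrand's inequality* (Klein and Rio, 2005, Theorem 1.1). Let $Z=\sup_f\sum_iG_{f,i}(y_i)$, where the $y_i$ are independent and $f$ ranges over a countable set. Suppose the summands are centered and bounded in absolute value by $U$, and each sum has variance at most $v$. Then, for $x>0$,
$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\{-x^2/(2v+4U\mathbb EZ+3Ux)\}.$$
In particular, $Z\le C(\mathbb EZ+\sqrt{vt}+Ut)$ with probability at least $1-e^{-t}$.

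**Lemma 3 (Lattice fits).** Fix $\tau\ge\rho$ and a set $S$ used for lattice fits. With probability at least $1-2e^{-t}$, one of these fits $g$ and its cost $L$ satisfy
$$\ell_\mu(g)\le\min_{f\in\mathcal C_S}\ell_\mu(f)+C\tau(d_S+t),\qquad L\le C(d_S+t)+2\log\binom m{|S|}.$$

*Proof.* Let $f^\circ$ minimize $H_\mu$ over $\mathcal C_S$, and put $\mathcal R(f)=H_\mu(f)-H_\mu(f^\circ)$. First-order optimality and (8) give $\mathcal R(f)\ge\frac12\|f-f^\circ\|^2$ on $\mathcal C_S$.

Let $y=Y^{(j)}$. Under the joint law of $B$ and $Y$, its entries are independent, lie in $\{0,2\}$, and satisfy $\mathbb Ey_i=\mu_i$ and $\mathbb Ey_i^2\le2\tau$. For $\eta>0$, set
$$Z=\sup\big\{2\langle y-\mu,\phi(f)-\phi(f^\circ)\rangle:\ f\in\mathcal C_S,\ \|f-f^\circ\|\le\eta\big\}.$$
By continuity, the supremum may be taken over a countable set. Symmetrization, followed by contraction conditionally on $y$, gives
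$$\mathbb EZ\le4\eta\,\mathbb E\|\Pi_{V_S}(\sigma y)\|\le4\eta\sqrt{2\tau d_S}.$$
Since $0\le\phi(f)\le2\tau$ on $\mathcal C_S$, Talagrand's inequality applies with $U=8\tau$ and $v=8\tau\eta^2$. Take $\eta^2=C\tau(d_S+t)$ with $C$ large. Then $Z<\eta^2/2$ with probability at least $1-e^{-t}$.

On this event $\mathcal R(\hat f^{(j)})\le\eta^2/2$. Otherwise, some $f$ between $f^\circ$ and $\hat f^{(j)}$ would have $\mathcal R(f)=\eta^2/2$, and hence $\|f-f^\circ\|\le\eta$. Convexity would give $H_y(f)\le H_y(f^\circ)$, so that $\mathcal R(f)\le Z$, a contradiction.

Thus, with probability at least $1-2e^{-t}$, both minimizers have $\mathcal R\le\eta^2/2$ and lie within $\eta$ of $f^\circ$. For uniform $\theta$, the rounding $F_\theta$ has mean $\hat f^{(1)}$, and always $\|F_\theta-\hat f^{(1)}\|^2\le\tau d_S$. Averaging (8) shows that some rounding $F$ has $H_\mu(F)\le H_\mu(\hat f^{(1)})+\tau d_S$. The first claim follows from (9). The second follows from (4) and $\|F-\hat f^{(2)}\|\le\sqrt{\tau d_S}+2\eta$. ∎

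*Proof of Theorem 1.* We first check that the costs are admissible in Proposition 1. Condition on $B$, which leaves the law of $Y$ unchanged. For each pair $(\tau,S)$ used for lattice fits, and each point $F$ of the lattice $\sqrt\tau\,\mathbb Z^{d_S}\subset V_S$, put
$$\gamma(F)=3^{-d_S}\exp\big(-\|F-\hat f^{(2)}\|^2/\tau\big),\qquad\bar\gamma(F)=\mathbb E[\gamma(F)\mid B].$$
Since $\sum_{j\in\mathbb Z}e^{-(j-s)^2}\le1+\sqrt\pi<3$ for every real $s$, we have $\sum_F\bar\gamma(F)\le1$.

Give each lattice label $(\tau,S,F)$ the weight $e^{-t}\bar\gamma(F)/\binom m{|S|}$. Give each swap label, consisting of $\tau$, $D$ and a multiset of size $k$, the weight $e^{-t}/\binom{m+k-1}k$. Let $q(g)$ be the total weight of the labels with $F\wedge\tau=g$. These weights depend on $B$ but not on $Y$, and their total mass is at most
$$e^{-t}N\{m+m(mN+1)\}\le3m^2N^2e^{-t}\le1.$$

The costs (3) are admissible by definition. For (4), observe that $\hat f^{(1)}$ and $\hat f^{(2)}$ use disjoint coordinates of $Y$, so they are independent given $B$. Condition also on $\hat f^{(1)}$. By Markov's inequality, each of its roundings satisfies
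$$\gamma(F)\le e^t\binom m{|S|}\bar\gamma(F)$$
except with probability $e^{-t}/\binom m{|S|}$. This inequality says exactly that the label has weight at least $e^{-L}$. All costs are therefore admissible except with probability $Nm(m+1)e^{-t}$. Hence the conclusion of Proposition 1 holds for our list except with probability $20m^2N^3e^{-t}$.

If $\rho\le2^{-J}$, comparison with $g_0$ gives $\|\hat\mu-\mu\|^2\le\rho^2N+2\rho\le3\rho$, which proves (5). Otherwise choose $\tau\in\mathcal T$ with $\rho\le\tau<2\rho$. Fix $\pi\ge0$. We show that, except with probability $2e^{-t}$, the list contains a vector $g$ with cost $L$ such that
$$\ell_\mu(g)+258\rho L\le\ell_\mu(X\pi)+C\rho\{\Gamma(\pi)+t\}.\tag{11}$$

For $\pi=0$, use $g_0$. If the rank attains the minimum in $\Gamma(\pi)$, use Lemma 3 with $|S|=m$. If the third entry attains it, use Lemma 3 with $S$ equal to the support of $\pi$. In the remaining case,
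$$\Gamma(\pi)=\psi_m(\xi)<m,\qquad\xi=\|\pi\|_1\sqrt{(1-\delta_\pi)/\rho}<m,$$
and we apply Lemma 2 with $w=\pi/\|\pi\|_1$ and the following choices.

*The scale.* Non-negativity gives $1/m\le\|Xw\|^2\le1$. The minimizer of $D\mapsto\ell_\mu(DXw)$ on $[0,\|\pi\|_1]$ is therefore at most $\|\mu\|/\|Xw\|\le\sqrt{mN}$. Round it down to a grid value $D$. Then
$$\ell_\mu(DXw)\le\ell_\mu(X\pi)+2\|\mu\|/\sqrt N\le\ell_\mu(X\pi)+2\rho.$$

*The ball.* Center $S$ at a member of the support of $\pi$, with the smallest radius that covers the support. The squared radius is at most $2(1-\delta_\pi)$, so $\Delta^2\le8\rho\xi^2$.

*The size.* If $\xi=0$, take $k=1$. Otherwise put $\lambda=\log(em/\xi)\ge1$ and $k=\lceil\xi/\sqrt\lambda\rceil\le m$. In both cases $\Delta^2/k\le8\rho\psi_m(\xi)$. If $k=1$, then $L\le2t$. If $k\ge2$, then $k\le2\xi/\sqrt\lambda$ and
$$L-t\le k\log(2em/k)\le k\{\lambda+\log(2\sqrt\lambda)\}\le4\psi_m(\xi).$$

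Lemma 2 now gives (11). The total failure probability is at most $22m^2N^3e^{-t}\le\alpha$. Finally, the expression minimized in (5) is non-random, so we may take $\pi$ to be a fixed vector that attains the infimum within $\rho$. ∎

*Proof of Corollary 1.* Write $\mu^*=X\pi^*$ and $R=\|\mu^*\|$. If $R=0$, take $\pi=0$ in (5). Otherwise, $R^2\ge\delta\|\pi^*\|_1^2$ and $\delta_{\pi^*}\ge\delta$. Since $\psi_m$ is non-decreasing, taking $\pi=\pi^*$ gives the first entry of $\Upsilon$.

For the second entry, use $R^2=\sum_r\pi_r^*\langle x_r,\mu^*\rangle$. Some $r$ in the support of $\pi^*$ has $\beta=\langle x_r,\mu^*\rangle\ge R\sqrt\delta$. The residual $\mu-\mu^*$ is orthogonal to every candidate in that support. Thus
$$\|\beta x_r-\mu\|^2=\|\mu^*-\mu\|^2+R^2-\beta^2\le\|\mu^*-\mu\|^2+\rho(1-\delta)E.$$
Apply (5) to this single candidate, for which $\Gamma=0$. ∎

## Appendix C. Lower bounds

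*Proof of Theorem 2.* We use $\lfloor E/\rho\rfloor\ge2$ coordinates and set all others to zero. This reduces $E$, and hence $\Upsilon$, by at most a factor of two. We may therefore assume $E=\rho N$.

(a) Put $\xi^2=(1-\delta)E/\delta$, and fix an integer $1\le k\le(m\wedge N)/2$. Choose $k$ disjoint blocks of $2w$ coordinates, where $w=\lfloor N/(2k)\rfloor\ge N/(4k)$.

By Hoeffding's inequality, a Hamming ball of radius $w/4$ contains at most a fraction $e^{-w/8}$ of $\{0,1\}^w$. Greedy selection thus gives at least $\lceil e^{w/8}\rceil$ words at mutual distance at least $w/4$. Append to each word its complement. In block $j$ this yields sets $T_{j1},\dots,T_{jM}$ of size $w$, with symmetric differences of size at least $w/2$, where
$$M=\lfloor m/k\rfloor\wedge\lceil e^{w/8}\rceil\ge2.$$
Define
$$\epsilon^2=\min\Big\{\frac{\rho^2}4,\ \frac{\rho^2(1-\delta)}{4\delta k},\ \frac{\rho\log M}{8w}\Big\},\qquad z_{ju}=\frac\rho{2k}\mathbf 1+\epsilon\mathbf 1_{T_{ju}}.$$
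The candidates are the normalized $z_{ju}$, repeated if necessary to make $m$ in total.

With $I=\rho^2N/(4k^2)+\rho\epsilon w/k$, every $z_{ju}$ has squared norm $I+\epsilon^2w$, and all their inner products are at least $I$. Since $\epsilon^2w\le I(1-\delta)/\delta$, the normalized inner products are at least $\delta$. Moreover,
$$b_\infty\le N^{-1/2}+w^{-1/2}\le3\sqrt{m/N}.$$

Draw $u_1,\dots,u_k$ independently and uniformly from $\{1,\dots,M\}$, and let $\mu=\sum_jz_{ju_j}$. This vector lies in $\mathcal C$ and has entries in $[\rho/2,\rho]$. Decode $u_j$ from $\tilde\mu$ by choosing the nearest of the $M$ possible mean vectors on block $j$. A decoding error forces squared error at least $\epsilon^2w/8$ on that block.

Let $\mathbb P_u$ be the law of block $j$ when $u_j=u$, and let $\mathbb P_0$ be its law under constant mean $\rho/2$. Then
$$\mathbb E_0(d\mathbb P_u/d\mathbb P_0)^2\le(1+4\epsilon^2/\rho)^w\le\sqrt M.$$
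The data outside the block and the estimator's randomization are independent of $u_j$ and of the block's data, so we may condition on them. By Cauchy–Schwarz, the probability of correct decoding is at most
$$\frac1M\sum_uM^{1/4}\sqrt{\mathbb P_0(\hat u_j=u)}\le M^{-1/4}<\frac67.$$
The number of wrongly decoded blocks is at most $k$ and has mean at least $k/7$. It is therefore at least $k/14$ with probability at least $1/14$. Hence, for some fixed $u_1,\dots,u_k$, with probability at least $1/14$,
$$\|\tilde\mu-\mu\|^2\ge\frac{\epsilon^2N}{448}\ge c_0\rho\min\Big\{E,\ \frac{\xi^2}k,\ k\log\frac{em}k\Big\}.\tag{12}$$
The last step uses $k\log M\ge c_0\min\{k\log(em/k),N\}$ and $N\ge E$.

It remains to choose $k$. Put $\bar\xi=\xi\wedge m$ and
$$k_0=\frac{\bar\xi}{\sqrt{\log(em/\bar\xi)}},\qquad k=1\vee\lfloor(k_0\wedge N)/2\rfloor.$$
Then $k\le(m\wedge N)/2$ and $(k_0\wedge N)/4\le k\le1\vee k_0$. Since $s\log(em/s)$ is increasing and at least $s$ on $(0,m]$,
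$$\frac{\xi^2}k\ge\xi^2\wedge\psi_m(\xi),\qquad k\log\frac{em}k\ge\frac{N\wedge\psi_m(\xi)}4.$$
Each of $E$, $N$ and $\xi^2$ is at least $(1-\delta)E$, so (12) proves (a).

(b) Take all candidates proportional to $\mathbf 1$. Compare the means $(\rho/2)\mathbf 1$ and $(\rho/2+\epsilon)\mathbf 1$, where $4N\epsilon^2/\rho=\log(1/(8\alpha))$. The assumption on $E$ ensures $\epsilon\le\rho/2$. The Kullback–Leibler divergence of the second law from the first is at most $4N\epsilon^2/\rho$.

The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6), which here is at least $4\alpha$. Under one of the two means, the squared error is therefore at least $N\epsilon^2/4\ge c_0\rho\log(1/\alpha)$ with probability at least $2\alpha$. ∎
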